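# Sup-Norm Limits in Proportional Linear Regression: A Short Proof by Rotational Invariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Mukherjee, Mukherjee and Wang recently determined the sharp $\ell_\infty$ error of ridge regression, and of three competing estimators, in the isotropic Gaussian linear model with $p/n\to\gamma$. Their main theorem treats weak signals. Its proof combines anisotropic local laws, a leave-two-out expansion and the second moment method. This paper proves the same theorem, under the same hypotheses, without any of these tools. Rotational invariance reduces the estimation error to two scalars and a vector of independent Gaussians. The scalars follow from Chebyshev's inequality and the Marchenko–Pastur theorem, and the maximum of the Gaussians is elementary. The resulting formula holds for signals of any shape, so it also gives the strong-signal theorem. It applies to the minimum-norm interpolator as well.

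## 1 Introduction

Linear regression is one of the few high-dimensional problems in which estimation errors can be found with their exact constants. We consider the model

$$Y_i=X_i^\top\beta_0+\epsilon_i,\qquad i=1,\dots,n,$$

where $\beta_0\in\mathbb R^p$ and $p/n\to\gamma\in(0,\infty)$. The quadratic risks of ridge and ridgeless regression are well understood in this regime [2, 3, 6]. The largest coordinate of the error is a finer quantity, with natural scale $\sqrt{\log p/n}$. For example, the concentration bound for Lipschitz functions of the ridge estimator in [5, Theorem 2.2] is informative only at scales above $n^{-1/4}$.

Liu, Mukherjee, Mukherjee and Wang [8] obtained the sharp $\ell_\infty$ limits. Their central result [8, Theorem 3.3] covers the case in which the largest coordinates of the bias and of the noise have the same order. Their proof, the only one we know, expands each coordinate of the ridge error by a Schur complement. It controls the $p$ expansions simultaneously through the Hanson–Wright inequality and the local laws of [7]. The terms that remain are dependent, so the lower bound uses the Paley–Zygmund inequality and a leave-two-out estimate for every pair of coordinates.

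We avoid the dependence by treating the error as a single vector. Its law is unchanged by rotations that fix $\beta_0$. Its component orthogonal to $\beta_0$ therefore has a uniformly random direction, which can be generated from independent Gaussians.

This symmetry is well known. El Karoui, Bean, Bickel, Lim and Yu [4] used rotational invariance to represent robust regression estimators, and the version we need is that of Zhao, Sur and Candès [11, Lemma 2.1] for logistic regression. Dicker [2] combined invariance with the Marchenko–Pastur law to compute the $\ell_2$ risk of ridge regression. Exact Gaussian representations also appear in [8] for the moment and least squares estimators, though not for ridge. Our last step sorts the coordinates by size, a standard device for Gaussian maxima with unequal variances [10, Lemmas 2.3 and 2.4]. We apply it to unequal means. The contributions are as follows.

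1. We prove the weak-signal theorem of [8] in full. The only input from random matrix theory is the Marchenko–Pastur theorem, with no rate of convergence.
2. The argument gives one formula for all signal shapes. The strong-signal theorem [8, Theorem 3.1] is a second special case.
3. The formula covers the minimum-norm interpolator in both regimes.

## 2 Problem Formulation and Preliminaries

Write the model as $\mathbf y=\mathbf X\beta_0+\boldsymbol\epsilon$ with $\mathbf X\in\mathbb R^{n\times p}$, and put $\widehat\Sigma=\mathbf X^\top\mathbf X/n$.

**Assumption 1.** The entries of $\mathbf X$ are i.i.d. $\mathcal N(0,1)$, the noise $\boldsymbol\epsilon\sim\mathcal N(0,\sigma_\epsilon^2\mathbf I_n)$ is independent of $\mathbf X$, and $p/n\to\gamma\in(0,\infty)$. The signal $\beta_0$ is deterministic and may depend on $n$, with $\|\beta_0\|_2^2=B$ fixed.

Choose a unit vector $u$ with $\beta_0=\sqrt B\,u$, and let $P=\mathbf I_p-uu^\top$. Let $b_1\ge\dots\ge b_p$ be the sorted absolute values of the coordinates of $\beta_0$, so that $b_1=\|\beta_0\|_\infty$. Set

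$$\ell_k=\sqrt{2\log k},\qquad r_n=\ell_p/\sqrt n=\sqrt{2\log p/n}.$$

**Marchenko–Pastur law and Stieltjes transform.** Let $F_\gamma$ be the Marchenko–Pastur law and $m_\gamma(z)=\int(x-z)^{-1}dF_\gamma(x)$ its Stieltjes transform. The companion law is $\widetilde F_\gamma=(1-\gamma)\delta_0+\gamma F_\gamma$. The Marchenko–Pastur theorem ([9]; see [1, Chapter 3]) states that

$$p^{-1}\operatorname{tr}f(\widehat\Sigma)\xrightarrow{p}\int f\,dF_\gamma\tag{2.1}$$

for every bounded continuous $f$ on $[0,\infty)$, and that

$$\frac1{m_\gamma(-\lambda)}=\lambda+1-\gamma+\gamma\lambda\, m_\gamma(-\lambda),\qquad\lambda>0.\tag{2.2}$$

### 2.1 Estimators

For fixed $\lambda>0$, the ridge, null and method-of-moments (MoM) estimators are

$$\widehat\beta_\lambda=(\widehat\Sigma+\lambda\mathbf I_p)^{-1}\frac{\mathbf X^\top\mathbf y}{n},\qquad\widehat\beta_{\rm null}=0,\qquad\widehat\beta_{\rm MoM}=\frac{\mathbf X^\top\mathbf y}{n}.$$

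The least squares estimator and the minimum-norm interpolator are

$$\widehat\beta_{\rm OLS}=(\mathbf X^\top\mathbf X)^{-1}\mathbf X^\top\mathbf y\quad(\gamma<1),\qquad\widehat\beta_{\rm ridgeless}=\mathbf X^\top(\mathbf X\mathbf X^\top)^{-1}\mathbf y\quad(\gamma>1).$$

Every statement about these last two refers to the indicated range of $\gamma$, where they exist almost surely for large $n$.

All five estimators satisfy $\widehat\beta(\mathbf XO^\top,\mathbf y)=O\widehat\beta(\mathbf X,\mathbf y)$ for orthogonal $O$. If $Ou=u$, then $\mathbf y=\mathbf XO^\top\beta_0+\boldsymbol\epsilon$, so $(\mathbf XO^\top,\mathbf y)$ has the same law as $(\mathbf X,\mathbf y)$. Hence the error $D=\widehat\beta-\beta_0$ satisfies

$$OD\overset d=D\quad\text{for every orthogonal }O\text{ with }Ou=u.\tag{2.3}$$

### 2.2 Two Gaussian facts

Let $z\sim\mathcal N(0,\mathbf I_k)$ be independent of the matrices below. Let $v\in\mathbb R^k$ be a deterministic unit vector, and let $k\to\infty$.

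**(G1)** *Let $A$ be a symmetric $k\times k$ random matrix with $\|A\|_{\rm op}\le C$ and $\operatorname{tr}A/k\xrightarrow{p}c$. Then $z^\top Az/k\xrightarrow{p}c$. If also $OAO^\top\overset d=A$ for all orthogonal $O$, then $v^\top Av\xrightarrow{p}c$.*

Given $A$, the form $z^\top Az$ has mean $\operatorname{tr}A$ and variance $2\operatorname{tr}A^2\le2C^2k$, so Chebyshev's inequality gives the first claim. Under invariance the law of $v^\top Av$ does not depend on $v$. It therefore equals the law of $z^\top Az/\|z\|_2^2$, which gives the second.

**(G2)** *Let $Z$ be an $N\times k$ matrix of i.i.d. standard Gaussians, with $k/N\to c\in(0,1)$. Then $v^\top(Z^\top Z)^{-1}v\sim1/\chi^2_{N-k+1}$ and $z^\top(Z^\top Z)^{-1}z\xrightarrow{p}c/(1-c)$.*

By rotation we may take $v=e_1$. The reciprocal of $e_1^\top(Z^\top Z)^{-1}e_1$ is the squared distance from the first column of $Z$ to the span of the other $k-1$ columns, and so is $\chi^2_{N-k+1}$. For the second claim, condition on $z$, take $v=z/\|z\|_2$, and apply the law of large numbers.

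## 3 Theoretical Analysis

### 3.1 Strong Signal Regime

**Assumption 2.** There is a deterministic sequence $\kappa_n$ with $\kappa_n/r_n\to\infty$ and $\|\beta_0\|_\infty/\kappa_n\to c^*<\infty$.

**Theorem 3.1** (Strong signals; [8, Theorem 3.1]). *Under Assumptions 1 and 2, for each fixed $\lambda>0$,*

$$\frac{\|\widehat\beta_\lambda-\beta_0\|_\infty}{\kappa_n}\xrightarrow{p}\lambda m_\gamma(-\lambda)c^*,\qquad\frac{\|\widehat\beta_{\rm null}-\beta_0\|_\infty}{\kappa_n}\to c^*,\qquad\frac{\|\widehat\beta_{\rm ridgeless}-\beta_0\|_\infty}{\kappa_n}\xrightarrow{p}(1-\gamma^{-1})c^*,$$

$$\frac{\|\widehat\beta_{\rm MoM}-\beta_0\|_\infty}{r_n}\xrightarrow{p}\sqrt{B+\sigma_\epsilon^2},\qquad\frac{\|\widehat\beta_{\rm OLS}-\beta_0\|_\infty}{r_n}\xrightarrow{p}\frac{\sigma_\epsilon}{\sqrt{1-\gamma}}.$$

In [8] the ridgeless limit is stated for $\kappa_n=n^{-1/2+\alpha}$ with $0<\alpha<1/2$. That restriction is not needed here.

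### 3.2 Weak Signal Regime

**Assumption 3.** There are $a\ge0$ and nonempty sets $S_n\subset\{1,\dots,p\}$, of size $s_n$, such that $\log s_n/\log p\to\rho\in[0,1]$ and

$$\max_{j\in S_n}\big||\beta_{0,j}|/r_n-a\big|\to0,\qquad\max_{j\notin S_n}|\beta_{0,j}|/r_n\to0.$$

Signals with $\|\beta_0\|_\infty=o(r_n)$ are included by taking $a=0$ and any $S_n$.

**Theorem 3.2** (Weak signals; [8, Theorem 3.3]). *Under Assumptions 1 and 3, for each fixed $\lambda>0$,*

$$\frac{\|\widehat\beta_\lambda-\beta_0\|_\infty}{r_n}\xrightarrow{p}\max\{\lambda m_\gamma(-\lambda)a+\tau_\lambda\sqrt\rho,\ \tau_\lambda\},\qquad\frac{\|\widehat\beta_{\rm null}-\beta_0\|_\infty}{r_n}\to a,$$

$$\frac{\|\widehat\beta_{\rm MoM}-\beta_0\|_\infty}{r_n}\xrightarrow{p}\sqrt{B+\sigma_\epsilon^2},\qquad\frac{\|\widehat\beta_{\rm OLS}-\beta_0\|_\infty}{r_n}\xrightarrow{p}\frac{\sigma_\epsilon}{\sqrt{1-\gamma}},$$

*where*

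$$\tau_\lambda^2=m_\gamma^2(-\lambda)\Big\{\lambda^2\big(m_\gamma(-\lambda)-\lambda m_\gamma'(-\lambda)\big)B+\sigma_\epsilon^2\int\frac{\lambda^2}{(x+\lambda)^2}\,d\widetilde F_\gamma(x)\Big\}.\tag{3.1}$$

**Proof technique.** By (2.3), the law of the error $D$ is determined by the joint law of $u^\top D$ and $\|PD\|_2$. Once their limits are known, $D$ can be replaced by $-t\beta_0+\tau g/\sqrt n$, where $g\sim\mathcal N(0,\mathbf I_p)$ and $t,\tau$ are constants. An $o_p(1)$ error in $t$ or $\tau$ multiplies a vector whose sup-norm is already $O_p(r_n)$, so it is negligible. For this reason we need no rates in (2.1) and no resolvent estimates that are uniform over coordinates.

### 3.3 Extension to arbitrary signals

The replacement just described does not depend on the shape of $\beta_0$. Both theorems above follow from the next one.

**Theorem 3.3** (Arbitrary signals). *Under Assumption 1, each of the five estimators satisfies*

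$$\|\widehat\beta-\beta_0\|_\infty=M_n+o_p(tb_1+r_n),\qquad M_n:=\max_{1\le k\le p}\Big\{tb_k+\tau\sqrt{\frac{2\log k}{n}}\Big\},\tag{3.2}$$

*with the following constants $t,\tau\ge0$.*

| Estimator | $t$ | $\tau^2$ |
|---|---|---|
| Ridge | $\lambda m_\gamma(-\lambda)$ | $\tau_\lambda^2$ |
| Null | $1$ | $0$ |
| MoM | $0$ | $B+\sigma_\epsilon^2$ |
| OLS | $0$ | $\sigma_\epsilon^2/(1-\gamma)$ |
| Ridgeless | $1-\gamma^{-1}$ | $B(\gamma-1)/\gamma^3+\sigma_\epsilon^2/\{\gamma(\gamma-1)\}$ |

*Remark 1 (Interpolation with weak signals).* Under Assumption 3, the last row gives the limit $\max\{ta+\tau\sqrt\rho,\tau\}$ for the normalized error of the interpolator itself. In [8, Remark 2] this case is approached by sending $\lambda\downarrow0$ after $n\to\infty$.

## 4 Numerical Comparison

We ran no new simulations, but the constant in Remark 1 can be checked against [8, Table 3]. That table uses $n=1000$, $\lambda=10^{-5}$, $B=0.5$, $a=2$, $\rho=0$ and $\sigma_\epsilon=1$.

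| $\gamma$ | 1.25 | 1.5 | 2 | 3 |
|---|---|---|---|---|
| Remark 1 ($\lambda=0$) | 1.807 | 1.186 | 1.000 | 1.333 |
| Ridge limit in [8] | 1.806 | 1.186 | 1.000 | 1.333 |
| Monte Carlo mean in [8] | 1.679 | 1.134 | 1.010 | 1.334 |

## 5 Conclusion

With an isotropic Gaussian design, two Euclidean quantities and the sorted signal determine the first-order sup-norm error. The weak-signal phase transition records whether the maximum in (3.2) is attained, asymptotically, at $k=s_n$ or at $k=p$.

The argument relies on exact rotational invariance, which both limit theorems of [8] assume. It does not address the anisotropic and sub-Gaussian extensions discussed there. Coordinatewise methods such as those of [8] may be better suited to those settings.

## A Proof of Theorems 3.1 and 3.2

In each regime we evaluate the deterministic quantity $M_n$ of Theorem 3.3 and substitute the constants from the table.

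**Strong signals.** If $t=0$, then $M_n=\tau r_n$ and the remainder in (3.2) is $o_p(r_n)$. If $t>0$, the bounds $tb_1\le M_n\le tb_1+\tau r_n$ give $M_n/\kappa_n\to tc^*$, and the remainder is $o_p(\kappa_n)$.

**Weak signals.** Sorting does not increase the sup-distance between two vectors. Assumption 3 therefore gives $b_k/r_n=a\mathbb 1\{k\le s_n\}+o(1)$ uniformly in $k$. The remainder in (3.2) is then $o_p(r_n)$, and

$$\frac{M_n}{r_n}=\max\Big\{ta+\tau\sqrt{\frac{\log s_n}{\log p}},\ \tau\Big\}+o(1)\longrightarrow\max\{ta+\tau\sqrt\rho,\ \tau\}.\qquad\square$$

## B Proof of Theorem 3.3

For the null estimator, both the error and $M_n$ equal $b_1$. For the other estimators we use the following lemma, which is proved in Appendix C.

**Lemma 1.** *Let $D$ be a random vector in $\mathbb R^p$ satisfying (2.3). Suppose that, for constants $t,\tau\ge0$,*

$$\text{(i)}\quad u^\top D=-t\sqrt B\,(1+o_p(1))+O_p(n^{-1/2}),\qquad\quad\text{(ii)}\quad\|PD\|_2^2\xrightarrow{p}\gamma\tau^2.$$

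*Then $\|D\|_\infty=M_n+o_p(tb_1+r_n)$.*

We check (i) and (ii) for $D=\widehat\beta-\beta_0$, using $\|PD\|_2^2=\|D\|_2^2-(u^\top D)^2$. Below, $z\sim\mathcal N(0,\mathbf I_p)$ is independent of the data.

### B.1 Ridge estimator

Put $m=m_\gamma(-\lambda)$, $m'=m_\gamma'(-\lambda)$ and $h=m-\lambda m'$. The matrices $R=(\widehat\Sigma+\lambda\mathbf I_p)^{-1}$ and $H=R\widehat\Sigma R=R-\lambda R^2$ have operator norm at most $1/\lambda$. By (2.1), the normalized traces of $R$, $R^2$ and $H$ converge in probability to $m$, $m'$ and $h$. We have

$$D=-\lambda\sqrt B\,Ru+\eta,\qquad\eta=R\mathbf X^\top\boldsymbol\epsilon/n,\qquad\eta\mid\mathbf X\sim\mathcal N(0,\sigma_\epsilon^2H/n).$$

In particular, $u^\top\eta$ and $u^\top R\eta$ are $O_p(n^{-1/2})$. The law of $R$ is invariant under orthogonal conjugation, so (G1) gives

$$u^\top Ru\xrightarrow{p}m,\qquad u^\top R^2u\xrightarrow{p}m',\qquad\|\eta\|_2^2\overset d=\sigma_\epsilon^2z^\top Hz/n\xrightarrow{p}\gamma\sigma_\epsilon^2h.$$

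Thus (i) holds with $t=\lambda m>0$, and

$$\|PD\|_2^2\xrightarrow{p}\lambda^2B(m'-m^2)+\gamma\sigma_\epsilon^2h.\tag{B.1}$$

It remains to match this limit with (3.1). Differentiating (2.2) in $\lambda$ gives $m'/m^2=1+\gamma h$, so the limit in (B.1) equals $\gamma(\lambda^2m^2hB+\sigma_\epsilon^2h)$. The same two identities give

$$\int\frac{\lambda^2\,d\widetilde F_\gamma(x)}{(x+\lambda)^2}=1-\gamma+\gamma\lambda^2m'=\frac1m-\lambda(1+\gamma h)=\frac1m-\frac{\lambda m'}{m^2}=\frac h{m^2}.$$

Hence $\tau_\lambda^2=\lambda^2m^2hB+\sigma_\epsilon^2h$, and (ii) holds with $\tau=\tau_\lambda$.

### B.2 MoM estimator

We split the covariates along $u$, as in [8]. The scalar $u^\top D$ is the average of the i.i.d. variables $(u^\top X_i)Y_i-\sqrt B$, which have mean zero and variance $2B+\sigma_\epsilon^2$. This gives (i) with $t=0$.

The response $\mathbf y$ is a function of $(\mathbf Xu,\boldsymbol\epsilon)$, so it is independent of $\mathbf XP$. Given $\mathbf y$, the vector $PD=(\mathbf XP)^\top\mathbf y/n$ is therefore $\mathcal N(0,\|\mathbf y\|_2^2P/n^2)$, and

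$$\|PD\|_2^2\overset d=\frac{\|\mathbf y\|_2^2}{n}\cdot\frac{\|Pz\|_2^2}{n}\xrightarrow{p}(B+\sigma_\epsilon^2)\gamma.$$

### B.3 OLS estimator

Here $D\mid\mathbf X\sim\mathcal N(0,\sigma_\epsilon^2(\mathbf X^\top\mathbf X)^{-1})$. By (G2), the conditional variance of $u^\top D$ is $O_p(1/n)$, which gives (i) with $t=0$. Condition (ii) also follows from (G2), since

$$\|D\|_2^2\overset d=\sigma_\epsilon^2z^\top(\mathbf X^\top\mathbf X)^{-1}z\xrightarrow{p}\frac{\gamma\sigma_\epsilon^2}{1-\gamma}.$$

### B.4 Ridgeless estimator

This case is not needed for Theorem 3.2. Let $Q$ be the orthogonal projection onto $\ker\mathbf X$, which has rank $p-n$. Then

$$D=-\sqrt B\,Qu+\eta,\qquad\eta=\mathbf X^\top(\mathbf X\mathbf X^\top)^{-1}\boldsymbol\epsilon,\qquad Q\eta=0.$$

By (G1), and by (G2) with $Z=\mathbf X^\top$,

$$u^\top Qu\xrightarrow{p}t=1-\gamma^{-1},\qquad\|\eta\|_2^2=\boldsymbol\epsilon^\top(\mathbf X\mathbf X^\top)^{-1}\boldsymbol\epsilon\xrightarrow{p}\frac{\sigma_\epsilon^2}{\gamma-1}.$$

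The law of $\eta$ is invariant under all orthogonal maps, so $u^\top\eta\overset d=\|\eta\|_2\,z_1/\|z\|_2=O_p(n^{-1/2})$. This gives (i). Finally, $\|PD\|_2^2\xrightarrow{p}Bt(1-t)+\sigma_\epsilon^2/(\gamma-1)$, which is (ii). $\square$

## C Proof of Lemma 1

Let $g\sim\mathcal N(0,\mathbf I_p)$ be independent of $D$. For each $\delta>0$, the Gaussian tail bound gives

$$\mathbb P\big(|g_k|>\ell_k+\delta\ell_p\text{ for some }k\le p\big)\le\sum_{k=1}^p2e^{-(\ell_k^2+\delta^2\ell_p^2)/2}=2p^{-\delta^2}\sum_{k=1}^p\frac1k\longrightarrow0.\tag{C.1}$$

In particular, $\|g\|_\infty=O_p(\ell_p)$.

**Step I: Reduction to independent coordinates.** Let $O$ be uniformly distributed on the group of orthogonal matrices fixing $u$, independently of $D$. By (2.3), $D\overset d=OD=(u^\top D)u+OPD$. Given $D$, the vector $OPD$ is uniform on the sphere of radius $\|PD\|_2$ in $u^\perp$, and so is $\|PD\|_2\,Pg/\|Pg\|_2$. Hence

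$$D\overset d=D':=(u^\top D)u+\frac{\tau_n}{\sqrt n}Pg,\qquad\tau_n:=\frac{\sqrt n\,\|PD\|_2}{\|Pg\|_2}.$$

Since $\|Pg\|_2^2\sim\chi^2_{p-1}$, condition (ii) gives $\tau_n\xrightarrow{p}\tau$. Substituting $Pg=g-(u^\top g)u$ yields

$$D'-\Big(-t\beta_0+\frac{\tau g}{\sqrt n}\Big)=(u^\top D+t\sqrt B)\,u-\frac{\tau_n(u^\top g)}{\sqrt n}\,u+\frac{\tau_n-\tau}{\sqrt n}\,g.$$

We have $\sqrt B\|u\|_\infty=b_1$ and $\|u\|_\infty\le1$. By (i), the first term on the right therefore has sup-norm $tb_1\,o_p(1)+O_p(n^{-1/2})$. The second has sup-norm $O_p(n^{-1/2})$, and the third has sup-norm $o_p(r_n)$. Since $n^{-1/2}=o(r_n)$, their sum is $o_p(tb_1+r_n)$.

The law of $g$ is invariant under permutations and sign changes, so

$$\Big\|-t\beta_0+\frac{\tau g}{\sqrt n}\Big\|_\infty\overset d=G:=\max_{k\le p}\Big|tb_k+\frac{\tau g_k}{\sqrt n}\Big|.$$

As $M_n$ and $tb_1+r_n$ are deterministic, it suffices to show that $G=M_n+o_p(r_n)$.

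**Step II: The independent maximum.** By (C.1), for each $\delta>0$ we have $G\le M_n+\delta\tau r_n$ with probability tending to one.

For the lower bound, let $k=k_n$ attain the maximum defining $M_n$. Since $b_j\ge b_k$ for $j\le k$,

$$G\ge tb_k+\frac\tau{\sqrt n}\max_{j\le k}g_j\ge M_n-\frac{\tau W_k}{\sqrt n},\qquad W_k:=\Big(\ell_k-\max_{j\le k}g_j\Big)_+.$$

The laws of $W_1,W_2,\dots$ are tight. To see this, let $\phi$ be the standard normal density. Whenever $\ell_k\ge2$,

$$\mathbb P(g_1>\ell_k-2)\ge\int_{\ell_k-2}^{\ell_k-1}\phi(x)\,dx\ge\phi(\ell_k-1)=\frac{e^{\ell_k}}{k\sqrt{2\pi e}}.$$

By independence, $\mathbb P(W_k\ge2)\le\exp(-e^{\ell_k}/\sqrt{2\pi e})$, which tends to zero as $k\to\infty$. Any finite collection of the $W_k$ is tight, so the whole family is tight. Thus $W_{k_n}=O_p(1)$ whether or not $k_n$ diverges, and $G\ge M_n-O_p(n^{-1/2})$. The two bounds give $G=M_n+o_p(r_n)$. $\square$
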